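\documentclass[preprint]{elsarticle}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}

\newcommand{\OA}{\mathcal{O}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\SA}{\mathcal{S}}
\newcommand{\ZA}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ce}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{The Finite-Time Cost of Non-Markovianity in Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chandak, Shah, Borkar and Dodhia gave a concentration bound for Q-learning in a non-Markovian environment, in which the effect of non-Markovianity is a random remainder that depends on the iterates. We prove an explicit bound with no such remainder. It is expressed through the cumulative error of the forecasts made from the agent state, and it allows long memory. We also prove a lower bound that holds for every deterministic stepsize sequence. Together they determine the worst-case error of Q-learning up to logarithmic factors, jointly in the sample size, the discount factor, the visit frequency, the one-step prediction error and the memory profile of the environment.
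\end{abstract}

\end{frontmatter}

\section{Introduction}

Building on the agent model of Dong, Van Roy and Zhou \cite{Dong}, Chandak, Shah, Borkar and Dodhia \cite{CSBD} studied Q-learning when its state variable is not Markov. An agent applies controls $U_n$, receives observations $O_n$, and summarizes the past in a finite state
\begin{equation}\label{agent}
S_{n+1}=f(S_n,U_n,O_{n+1}).
\end{equation}
The law of $O_{n+1}$ may depend on the whole history. In a stationary environment, the target of the algorithm is the optimal Q-function $Q^*$ of the Markov decision process with the same one-step statistics.

The finite-time result \cite[Theorem 4]{CSBD} bounds $\|Q_n-Q^*\|_\infty$ by the terms known from the Markov case \cite{CBD}, plus a remainder $\|\Delta_{n_0}(n)\|_\infty$ caused by non-Markovianity. This remainder is a random sum involving the iterates and the solution of a Poisson equation. Under additional mixing conditions, \cite[Lemma 6]{CSBD} bounds it at the scale $n^{1/2-d_2}$ for stepsizes of order $n^{-d_2}$. This leaves open how much non-Markovianity costs, and which feature of the environment sets the cost.

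We answer both questions. Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor, and let $\mu$ be a lower bound on the stationary state-action probabilities. Let $\varepsilon$ bound the total variation distance between the laws of $O_{n+1}$ given the history and given $(S_n,U_n)$, as in \cite[Theorem 3]{CSBD}. Let $\Lambda(\ell)$ bound the corresponding forecast error accumulated over $\ell$ steps; see \eqref{M2} below. Put
\begin{equation}\label{Gamma}
\varepsilon_\ell\coloneqq\min\Big\{\varepsilon,\ \frac1H,\ \frac{\Lambda(\ell)}{\mu\ell}\Big\},\qquad
\Gamma(m)\coloneqq\max_{1\le\ell\le m}\ell\,\varepsilon_\ell^2 .
\end{equation}
We show that, under a coverage condition and with the best stepsizes, the worst-case error after $n$ steps is, up to logarithmic factors,
\begin{equation}\label{rate}
\mathcal{E}_n\coloneqq\sqrt{\frac{H^4}{\mu n}+\frac{H^5\,\Gamma(\lceil n/H\rceil)}{n}} .
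\end{equation}
The first term is the Markov rate and the second is the cost of non-Markovianity. In detail, the contributions are these.
\begin{enumerate}
\item Theorem \ref{thm:upper} is a concentration bound without a random remainder, for every stationary environment and for nonincreasing stepsizes. Its contraction exponent can be taken arbitrarily close to that of \cite{CSBD}. With a tuned stepsize it yields \eqref{rate}. Under the mixing conditions of \cite{CSBD}, it improves $n^{1/2-d_2}$ to $n^{-d_2/2}$, up to logarithms, for $d_2<1$.
\item Theorem \ref{thm:lower} shows that no deterministic stepsize sequence improves on \eqref{rate} by more than an absolute constant. This holds for every $\varepsilon$ and every nondecreasing profile $\Lambda\ge1$ with $\Lambda(\ell)/\ell$ nonincreasing.
\item Two thresholds follow. The rate $n^{-1/2}$ survives the growth $\Lambda(\ell)\asymp\ell^\varrho$ exactly when $\varrho\le1/2$. When $\Lambda$ is bounded by $\Lambda_\infty$, the sample complexity at high accuracy is the Markov one multiplied by $1+\Lambda_\infty\min\{1,\varepsilon H\}$.
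\end{enumerate}

Related work on non-Markovian environments has established almost sure convergence under broader ergodicity assumptions \cite{KY,Borkar26}, for periodic policies \cite{Sinha}, and with function approximation \cite{Kara26}. Finite-time bounds for stochastic approximation with Markov noise, such as \cite{CBD,AMZ}, can be applied when there is a finite hidden Markov state. They are then expressed through the hidden chain and do not cover long memory. Long-range dependence is treated in \cite{CYOB}, which gives mean square bounds for strongly monotone operators with additive, weakly stationary noise. The noise in Q-learning depends on the iterates and is not of that form.

The closest sharp results concern the Markov case $\varepsilon=0$. There the rate $\sqrt{H^4/(\mu n)}$ is due to Li, Cai, Chen, Wei and Chi \cite{Li}, who also showed that overestimation makes it unavoidable for standard stepsizes. Peng \cite{Peng} shortened the burn-in period, using a proof that traps the iterates between two deterministic Bellman envelopes; see \cite{Wainwright} for earlier monotone comparisons. We use the envelope method. In \cite{Peng}, the noise at successive visits to a state-action pair is a martingale difference sequence, and this property is lost here. Our main new ingredients are a multiscale Bernstein inequality that replaces it, and a lower bound argument that handles correlated noise and arbitrary stepsizes.

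Section 2 describes the model and proves the upper bound. Section 3 proves the lower bound and draws its consequences for agent design. Section 4 lists what remains open. The Bernstein inequality is proved in the appendix.

\section{The cost of non-Markovianity}

\subsection{The model and its memory}

The sets $\SA,\U,\OA$ are finite, and $\{(S_n,U_n,O_n)\}_{n\in\mathbb Z}$ is a stationary process satisfying \eqref{agent}. Let $\F_n$ be the $\sigma$-field generated by this process up to time $n$. Write $Z_n=(S_n,U_n)\in\ZA\coloneqq\SA\times\U$ and $d=|\ZA|$. Let $\tilde\pi$ be the law of $Z_n$, and fix $\mu$ with $0<\mu\le\pi_{min}\coloneqq\min_z\tilde\pi(z)$. This includes the setting of \cite{CSBD}.

Given a reward $r:\ZA\times\OA\to[0,1]$ and deterministic stepsizes $a(n)\in[0,1]$, Q-learning \cite{Watkins} is the iteration
\begin{equation}\label{Qlearn}
Q_{n+1}(z)=Q_n(z)+a(n)I\{Z_n=z\}\Big[r(z,O_{n+1})+\gamma\max_uQ_n(S_{n+1},u)-Q_n(z)\Big].
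\end{equation}
We take $Q_0\in[0,H]^d$, so that all iterates lie in $[0,H]^d$. Let $p_z$ be the law of $O_{n+1}$ given $Z_n=z$. For $g:\OA\to\R$, denote by $p_zg$ and $\sigma_z^2(g)$ its mean and variance under $p_z$. Then $Q^*$ is the unique solution of
\[
Q(z)=p_zg_z^Q,\qquad g_z^Q(o)\coloneqq r(z,o)+\gamma\max_uQ(f(z,o),u).
\]
Throughout, intervals are sets of consecutive integers, $\|\cdot\|$ is the maximum norm, and $c,C$ are positive absolute constants.

For an interval $\I$, let $N_\I^z=\sum_{k\in\I}I\{Z_k=z\}$. Define
\[
X_k^z(g)\coloneqq I\{Z_k=z\}\big(g(O_{k+1})-p_zg\big).
\]
Let $\varepsilon\in[0,1]$, and let $\Lambda$ be a nondecreasing function with $\Lambda(1)\ge\varepsilon$, such that for all $z\in\ZA$, $A\subset\OA$ and $\ell\ge1$, almost surely,
\begin{align}
\big|E[X_0^z(1_A)\mid\F_0]\big|&\le\varepsilon,\label{M1}\\
\Big|E\Big[\sum_{k=0}^{\ell-1}X_k^z(1_A)\Bigm|\F_0\Big]\Big|&\le\Lambda(\ell).\label{M2}
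\end{align}
Define $\varepsilon_\ell$ and $\Gamma$ by \eqref{Gamma}. These conditions exclude no environment, since \eqref{M1} always holds with $\varepsilon=1$ and implies \eqref{M2} with $\Lambda(\ell)=\varepsilon\ell$. For a Markov decision process we may take $\varepsilon=\Lambda=\Gamma=0$, however slowly it mixes. By stationarity, both bounds hold from any starting time. Integrating over level sets extends them from $1_A$ to any $g$ with values in $[0,B]$, with the right sides multiplied by $B$.

We also need to record how regularly the pairs are visited. For $\eta>0$ and an integer $w\ge1$, let
\[
\psi_\eta(w)\coloneqq\max_zP\big(N^z_{[1,w]}<(1-\eta)\mu w\big).
\]
In an ergodic environment, $\psi_\eta(w)\to0$ as $w\to\infty$. Call an integer $t\ge1$ a \emph{coverage time} if, for all $z$,
\begin{equation}\label{cover}
E\big[\min\{N^z_{[1,t]},\mu t\}\mid\F_0\big]\ge\tfrac78\mu t\quad\text{a.s.}
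\end{equation}
In that case the Azuma--Hoeffding inequality, applied to $k$ consecutive truncated counts, gives
\begin{equation}\label{psi}
\psi_{1/6}(kt)\le e^{-k/288}.
\end{equation}

\begin{remark}\label{rem:mix}
Suppose that the law of $(Z_k,O_{k+1})$ given $\F_0$ is a.s.\ within total variation distance $\varphi(k)$ of its stationary law, and set $\varphi(0)=1$. Then \eqref{M2} holds with $\Lambda(\ell)=\sum_{k<\ell}\min\{\varepsilon,\varphi(k)\}$.

Moreover, $t$ is a coverage time whenever $\pi_{min}t\ge384F$, where $F=\sum_{k=0}^t\varphi(k)$. Indeed, let $x_k=I\{Z_k=z\}-\tilde\pi(z)$. Conditioning the terms after $x_k$ on $\F_k$ gives
\[
E\Big[\Big(\sum_{k=1}^tx_k\Big)^2\Bigm|\F_0\Big]\le2F\sum_{k=1}^tE[|x_k|\mid\F_0]\le2F(2\tilde\pi(z)t+F)\le\big(\tilde\pi(z)t/8\big)^2 .
\]
This proves \eqref{cover} with $\tilde\pi(z)$ in place of $\mu$, and hence for any smaller $\mu$.
\end{remark}

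\subsection{Deterministic envelopes}

Fix a policy $\pi^*:\SA\to\U$ that is greedy for $Q^*$, and let
\[
\check g_z^Q(o)\coloneqq r(z,o)+\gamma Q\big(f(z,o),\pi^*(f(z,o))\big).
\]
The next lemma is a variant of the envelope construction in \cite{Peng}, with a total variance estimate of the kind used in \cite{Azar}. We truncate the envelopes and let each use its own variance, so that no smallness condition is needed.

\begin{lemma}\label{lem:env}
For every $\lambda>0$ there are $Q^+,Q^-\in[0,H]^d$ such that, with $g_z^+=g_z^{Q^+}$ and $g_z^-=\check g_z^{Q^-}$,
\begin{align*}
Q^+(z)&=\min\big\{H,\ p_zg_z^++\lambda(\sigma_z^2(g_z^+)+H)\big\},\\
Q^-(z)&=\max\big\{0,\ p_zg_z^--\lambda(\sigma_z^2(g_z^-)+H)\big\}.
\end{align*}
They satisfy $Q^*-2\lambda H^2\le Q^-\le Q^*\le Q^+\le Q^*+4\lambda H^2$.
\end{lemma}

\begin{proof}
Existence follows from Brouwer's theorem on $[0,H]^d$. Note that $g_z^\pm$ takes values in $[0,H]$. For $r\in[0,1]$ and $v\in\R$, convexity gives
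\begin{equation}\label{square}
(r+\gamma v)^2=\big((1-\gamma)Hr+\gamma v\big)^2\le H+\gamma v^2 .
\end{equation}
Let $\bar r(z)=p_zr(z,\cdot)$. Squares and inequalities of vectors are taken componentwise.

For $Q^+$, let $P$ be the stochastic matrix on $\ZA$ that draws $o$ from $p_z$, moves to the state $f(z,o)$, and chooses there an action greedy for $Q^+$. The matrix $M=(\mathrm{Id}-\gamma P)^{-1}$ is nonnegative with row sums $H$. Write $\sigma^2$ for the vector $(\sigma_z^2(g_z^+))_z$. We have
\[
Q^+=\bar r+\gamma PQ^++b,\qquad 0\le b\le\lambda(\sigma^2+H).
\]
Since $b\ge0$, monotonicity of the Bellman operator gives $Q^+\ge Q^*$. Since $0\le M\bar r\le Q^*$, we get $Q^+-Q^*\le Mb\le H$. By \eqref{square},
\[
\sigma^2\le H+\gamma P(Q^+)^2-(Q^+-b)^2\le H-(\mathrm{Id}-\gamma P)(Q^+)^2+2Hb .
\]
Thus $M\sigma^2\le3H^2$, and so $Mb\le4\lambda H^2$.

For $Q^-$, define $P$ and $M$ using $\pi^*$, and $\sigma^2$ using $g_z^-$. Now $Q^-=\bar r+\gamma PQ^--b$ with $0\le b\le\lambda(\sigma^2+H)$, so $Q^*-Q^-=Mb\ge0$. As $p_zg_z^-\ge Q^-(z)\ge0$, \eqref{square} gives $\sigma^2\le H-(\mathrm{Id}-\gamma P)(Q^-)^2$. Hence $M\sigma^2\le H^2$ and $Mb\le2\lambda H^2$.
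\end{proof}

\subsection{Finite-time analysis}

Let $b_{n_0}(n)=\sum_{k=n_0}^na(k)$. Our first main result is as follows.

\begin{theorem}\label{thm:upper}
Let $0\le n_0<T$, and let $a(n)$ be nonincreasing for $n\ge n_0$, with $a(n_0)>0$. Put
\[
m=\Big\lceil\frac1{\mu a(n_0)}\Big\rceil,\qquad J=2+\log_2(mH).
\]
Let $L\ge1$ and $0<\eta\le1/6$, and let $w\ge1$ be an integer with $\mu a(n_0)w\le\eta$. Then, with probability at least
\[
1-d(T-n_0)\Big(4mJ^2e^{-L}+\frac{\psi_\eta(w)}{w}\Big),
\]
the following holds simultaneously for all $n_0\le n\le T$:
\begin{equation}\label{main}
\|Q_n-Q^*\|\le e^{\eta-(1-2\eta)(1-\gamma)\mu b_{n_0}(n)}\|Q_{n_0}-Q^*\|
+704J\sqrt{L\,a(n_0)\big(H^3+\mu H^4\Gamma(m)\big)} .
\end{equation}
\end{theorem}

\begin{proof}
Write $a=a(n_0)$ and
\begin{equation}\label{beta}
\beta\coloneqq32J\sqrt{L\Big(\frac1{H\mu m}+\frac{\Gamma(m)}m\Big)} .
\end{equation}
Since $1/m\le a\mu$, the last term of \eqref{main} is at least $22\beta H^2$. We may therefore assume $\beta\le1/H$. Take $Q^\pm$ from Lemma \ref{lem:env} with $\lambda=5\beta$.

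\emph{Step 1: the good event.} Divide time from $n_0$ onward into consecutive windows of length $w$. We require $N_\I^z\ge(1-\eta)\mu w$ for every $z$ and every window $\I\subset[n_0,T)$. We also require
\begin{equation}\label{short}
\sum_{k\in\I}X_k^z(g)\le\beta(\sigma_z^2(g)+H)N_\I^z+\beta H\mu m
\end{equation}
for every $z$, both functions $g\in\{g_z^+,H-g_z^-\}$, and every interval $\I\subset[n_0,T)$ of length at most $m$. These functions are deterministic. Lemma \ref{lem:noise} in the appendix and a union bound therefore show that the requirements hold with the stated probability. The rest of the proof is pathwise.

Since $w\le\eta m$, any interval $\I\subset[n_0,T)$ of length $m$ has $N_\I^z\ge(1-\eta)\mu(m-2w)\ge\mu m/2$. On such an interval the last term of \eqref{short} is at most $2\beta HN_\I^z$. Cut an arbitrary interval $\I\subset[n_0,T)$ into pieces of length $m$ and one shorter piece, and use $\mu m\le2/a$ on the latter. With $\theta\coloneqq2\beta H$, this gives
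\begin{equation}\label{long}
\sum_{k\in\I}y_k\le\frac\theta a,\qquad y_k\coloneqq X_k^z(g)-3\beta(\sigma_z^2(g)+H)I\{Z_k=z\}.
\end{equation}

\emph{Step 2: comparison with a noiseless recursion.} Let $\alpha_k(z)=a(k)I\{Z_k=z\}$, and define
\[
v_{n_0}\equiv\|Q_{n_0}-Q^*\|+\theta,\qquad v_{k+1}(z)=(1-\alpha_k(z))v_k(z)+\alpha_k(z)\gamma\|v_k\| .
\]
Let $D_k$ be either $Q_k-Q^+$, in which case we take $g=g_z^+$, or $Q^--Q_k$, in which case we take $g=H-g_z^-$. We claim that $D_n\le v_n$ for $n_0\le n\le T$. This holds at $n_0$. Suppose that it holds before time $n$, and fix $z$.

If the truncation in Lemma \ref{lem:env} is active at $z$, then $D_n(z)\le0\le v_n(z)$. Otherwise we compare the target in \eqref{Qlearn} with the envelope. In the first case the target at a visit $k<n$ is at most $g_z^+(O_{k+1})+\gamma\|v_k\|$. In the second it is at least $g_z^-(O_{k+1})-\gamma\|v_k\|$. In both cases, for $n_0\le k<n$,
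\[
D_{k+1}(z)\le(1-\alpha_k(z))D_k(z)+\alpha_k(z)(\gamma\|v_k\|-\theta)+a(k)y_k .
\]
Thus $x_k=D_k(z)-v_k(z)+\theta$ satisfies $x_{n_0}\le0$ and $x_{k+1}\le(1-\alpha_k(z))x_k+a(k)y_k$. With $P_k=\prod_{k<j<n}(1-\alpha_j(z))$, we obtain
\[
x_n\le\sum_{k=n_0}^{n-1}a(k)P_ky_k=\int_0^a\!\int_0^1\sum_{k=n_0}^{n-1}I\{a(k)>s,\ P_k>s'\}\,y_k\;ds'\,ds .
\]
Here $a(k)$ is nonincreasing and $P_k$ is nondecreasing, so the inner sum runs over an interval. By \eqref{long}, $x_n\le\theta$, which proves the claim. Lemma \ref{lem:env} now gives
\begin{equation}\label{trap}
\|Q_n-Q^*\|\le\|v_n\|+20\beta H^2 .
\end{equation}

\emph{Step 3: decay of $v_n$.} The sequence $\|v_k\|$ is nonincreasing. In the $j$th window, every $z$ has
\[
\sum_k\alpha_k(z)\ge s_j\coloneqq(1-\eta)\mu w\,a(n_0+jw),\qquad s_j\le\eta .
\]
If $V$ is the value of $\|v_k\|$ at the start of this window, then at its end $v(z)-\gamma V\le e^{-s_j}(1-\gamma)V$. So the window multiplies $\|v_k\|$ by at most
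\[
1-(1-\gamma)(1-e^{-s_j})\le e^{-(1-\gamma)(1-\eta/2)s_j}.
\]
By monotonicity of the stepsizes, the sum of $w\,a(n_0+jw)$ over the windows completed by time $n$ is at least $b_{n_0}(n)-aw$. Therefore
\[
\|v_n\|\le\min\big\{1,\ e^{\eta-(1-2\eta)(1-\gamma)\mu b_{n_0}(n)}\big\}\big(\|Q_{n_0}-Q^*\|+\theta\big).
\]
Substituting this in \eqref{trap} and using $\theta\le2\beta H^2$ gives \eqref{main}.
\end{proof}

\begin{corollary}\label{cor:tuned}
Let $t$ be a coverage time, $\delta\in(0,1)$ and $n\ge3$, and suppose that $n\ge CHt\log^2(dn/\delta)$. Use the constant stepsize $\min\{1,2H\log n/(\mu n)\}$. Then, for any $Q_0\in[0,H]^d$, with probability at least $1-\delta$,
\[
\|Q_n-Q^*\|\le C\log^2(dn/\delta)\,\mathcal E_n .
\]
\end{corollary}

\begin{proof}
If $\mu n\le2H\log n$, the right side exceeds $H$. Otherwise apply Theorem \ref{thm:upper} with $n_0=0$, $T=n$, $\eta=1/6$, $L=\log(8dnmJ^2/\delta)$ and $w=t\lceil288\log(2dn/\delta)\rceil$. The hypothesis on $n$ ensures $\mu a(0)w\le\eta$, and by \eqref{psi} the failure probability is at most $\delta$. The first term of \eqref{main} is at most $2H/n\le2\mathcal E_n$. For the second, use $m\le\lceil n/H\rceil$ and $J\le C\log n$.
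\end{proof}

\begin{remark}
The appendix of \cite{CSBD} assumes that a matrix $\Phi$ of dependence coefficients has $\|\Phi\|_2\le d_4$. Its first row is an admissible choice of $\varphi$ in Remark \ref{rem:mix}, so $\sum_k\varphi(k)^2\le d_4^2$. Hence a coverage time exists, $\Lambda(\ell)\le d_4\sqrt\ell$, and $\Gamma\le d_4^2/\mu^2$. For $a(n)=(n+1)^{-d_2}$ with any $0<d_2<1$, Theorem \ref{thm:upper} with $n_0=\lfloor n/2\rfloor$ then gives an error of order $n^{-d_2/2}$, up to logarithms. The bound of \cite{CSBD} is of order $n^{1/2-d_2}$ and needs $d_2>1/2$.
\end{remark}

\begin{remark}
Rare histories can be exempted. Suppose that \eqref{M1}, and \eqref{M2} for $\ell\le m$, hold only on an event $G_0\in\F_0$ of probability at least $1-\delta'$. Then Theorem \ref{thm:upper} remains true with the last term of \eqref{main} tripled and the probability reduced by $m(T-n_0)\delta'$.

To see this, let $G_k$ be the shifts of $G_0$, and let $B$ be the event that $G_k$ fails for some $k\in[n_0,T)$. Let $\tau$ be the first $k\ge n_0$ with $P(B\mid\F_k)\ge1/m$, capped at $T$. Doob's inequality gives $P(\tau<T)\le m(T-n_0)\delta'$. The variables $X_k^z(1_A)I\{k<\tau\}$ obey \eqref{M1}, because $G_k$ holds on $\{k<\tau\}$. Within $[n_0,T)$ they obey \eqref{M2} with $2\Lambda+1$ for $\ell\le m$: conditionally on $\F_\tau$, the omitted terms have mean at most $\Lambda(\ell)+m1_B$ in absolute value. The appendix uses only these bounds, so it applies to the stopped variables and stopped counts. Replacing $\Lambda$ by $2\Lambda+1$ changes $\Gamma$ to at most $8\Gamma+2/(H\mu)$.
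\end{remark}

\section{Sharpness and agent design}

\subsection{A lower bound for all stepsizes}

Let $\mathfrak M=\mathfrak M(\gamma,\mu,\varepsilon,\Lambda)$ be the class of environments, with their agent dynamics and rewards, that satisfy $\pi_{min}\ge\mu$, \eqref{M1} and \eqref{M2}, and have a coverage time $t\le H/\mu$. As in \cite{Li}, the lower bound comes from overestimation at a state with two equally good actions. Here a hidden regime favors each of the two in turn.

\begin{theorem}\label{thm:lower}
Let $H\ge2000$, $\mu\le10^{-6}$ and $\varepsilon\in[0,1]$. Let $\Lambda\ge1$ be nondecreasing, with $\Lambda(\ell)/\ell$ nonincreasing. For every $n\ge H^2/\mu$, there is a member of $\mathfrak M$ with three states and two actions such that, for $Q_0\equiv H$ and every deterministic sequence $a(k)\in[0,1]$,
\[
E\|Q_n-Q^*\|\ge c\,\mathcal E_n .
\]
Consequently,
\begin{equation}\label{minimax}
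c\,\mathcal E_n\le\inf_{a(\cdot)}\ \sup_{\mathfrak M,\ Q_0}E\|Q_n-Q^*\|\le C\,\mathcal E_n\log^2n .
\end{equation}
\end{theorem}

\begin{proof}
The upper bound in \eqref{minimax} follows from Corollary \ref{cor:tuned} with $\delta=1/n$, since $d\le1/\mu\le n$. If $n<C(H^2/\mu)\log^2n$, the trivial bound $H$ suffices instead. We turn to the lower bound.

\emph{Step 1: two environments.} Put $p=1/H$, $\nu=10^5\mu$ and $p'=\nu p$. Let $\ell\le\lceil n/H\rceil$ attain the maximum in $\Gamma(\lceil n/H\rceil)$. Environment A has $\theta=0$, and environment B has $\theta=10^{-5}H\varepsilon_\ell\le10^{-5}$.

The states are $\{0,+1,-1\}$, and $S_k=O_k$. The controls are i.i.d.\ uniform on $\{+1,-1\}$. A hidden regime $R_k\in\{+1,-1\}$ is redrawn uniformly with probability $1/\ell$ at each step, independently of everything else. The rewards and transitions are as follows.
\begin{itemize}
\item At state $0$ the reward is $3/4$. The state stays at $0$ with probability $1-p$, and moves to $s\in\{\pm1\}$ with probability $p(1+\theta sU_kR_k)/2$.
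\item At the states $\pm1$, action $+1$ leaves the state unchanged. It pays $1$ at state $+1$ and $1/2$ at state $-1$.
\item At the states $\pm1$, action $-1$ pays nothing. It moves to $0$ with probability $2p'$ and otherwise leaves the state unchanged.
\end{itemize}
The chain $(S_k,R_k)$ is irreducible and aperiodic, and we take it stationary. The filter for $R_k$ multiplies by positive likelihoods and by a strictly positive matrix, so it contracts Hilbert's projective metric. The observation kernel is therefore continuous in the history, as assumed in \cite{CSBD}.

The process $(I\{S_k=0\},U_k)$ is independent of the regime. Its first component is a Markov chain, with probability $p$ of leaving $\{S=0\}$ and probability $p'$ of entering it. By symmetry between the states $\pm1$, we get $\pi_{min}=\nu/(2+2\nu)\ge\mu$. Also $p_{(0,u)}$ gives mass $p/2$ to each of $\pm1$. Substitution in the Bellman equation shows that the optimal values at $+1,-1,0$ are $H$, $H/2$, $3H/4$, and that $Q^*(0,u)=3H/4$ for both $u$.

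We check membership in $\mathfrak M$. The conditional means in \eqref{M1} and \eqref{M2} vanish unless $z=(0,u)$. In that case,
\[
\big|E[X_j^z(1_A)\mid\F_0]\big|\le\frac{p\theta}2P(S_j=0\mid\F_0)\Big(1-\frac1\ell\Big)^j,
\qquad P(S_j=0\mid\F_0)\le\nu+(1-p)^j .
\]
As $p\theta\le\varepsilon$, this gives \eqref{M1}. The sum over $j<k$ is at most
\[
\frac\theta2+\frac{p\theta\nu}2\min\{k,\ell\}\le\frac12+\frac{\Lambda(\ell)}{2\ell}\min\{k,\ell\}\le\Lambda(k),
\]
which is \eqref{M2}.

For coverage, note that each exit from $0$ leads to a prescribed sign with conditional probability at least $1/4$. From time $1$, the mean time to reach a prescribed state is therefore at most $8/p'$, whatever the past. So this state is reached by time $300/p'$ with probability at least $0.97$. It is then occupied for $\lceil H/50\rceil$ consecutive times with probability at least $0.98$. A prescribed action is used at least $H/200$ of those times with probability at least $1-e^{-H/400}\ge0.95$. For $t=\lceil301/p'\rceil$ we have $\mu t\le H/200$, so $P(N^z_{[1,t]}\ge\mu t\mid\F_0)\ge0.9$. Thus $t\le H/\mu$ is a coverage time.

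\emph{Step 2: reduction to a recursion driven by independent signs.} Let $\chi_k=I\{S_k=0,S_{k+1}\ne0\}$ indicate an exit, and let $\alpha_k(u)=a(k)I\{Z_k=(0,u)\}$. By induction, $Q_k(+1,+1)=H$ and $Q_k(-1,+1)\ge H/2$. Monotonicity of \eqref{Qlearn} then gives $Q_k(0,u)-3H/4\ge(H/4)e_k(u)$, where $e_0\equiv1$, $\omega_k=S_{k+1}$, and
\begin{equation}\label{e}
e_{k+1}(u)=(1-\alpha_k(u))e_k(u)+\gamma\alpha_k(u)\Big[(1-\chi_k)\max_{u'}e_k(u')+\chi_k\omega_k\Big].
\end{equation}

Let $\K$ be generated by the process $(I\{S_k=0\},U_k)$ and the times at which the regime is redrawn. Given $\K$, the quantity $\max_ue_n(u)$ is nondecreasing in $e_0$ and convex in $(\omega_k)$. Divide $[0,n)$ into \emph{blocks}. In A, a block ends with each exit. In B, a block begins with each redraw. Let $B(k)$ be the block containing $k$.

For a lower bound on $E[\max_ue_n(u)\mid\K]$, we may take
\begin{equation}\label{signs}
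\omega_k=\vartheta\,U_k\,\mathsf r_{B(k)},
\end{equation}
where, given $\K$, the $\mathsf r_B$ are independent uniform signs. In A this is the true law of the inputs, with $\vartheta=1$. In B it holds with $\vartheta=\theta$ by Jensen's inequality, since at an exit $E[S_{k+1}\mid\K,(R_j)_j]=\theta U_kR_k$.

The expected number of block boundaries is at most $\lambda n$, where $\lambda=p'$ in A and $\lambda=1/\ell$ in B. Group consecutive blocks into \emph{cells} of $K=\lceil128\lambda n/H\rceil$ blocks, the last cell possibly having fewer. Then
\begin{equation}\label{cells}
E[\text{number of cells}]\le1+\lambda n/K\le H/64 .
\end{equation}
Call a cell $\Ce$ \emph{heavy} if $\sum_{k\in\Ce}\alpha_k(u)(1-\chi_k)\ge1$ for both $u$, and \emph{light} otherwise. Define the $\K$-measurable quantities
\[
\delta_k=a(k)I\{S_k=0\}(1-\gamma+\gamma\chi_k),\quad
\rho_{i,j}=\prod_{i\le k<j}(1-\delta_k),\quad
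W(\Ce)=\sum_{k\in\Ce}a(k)\chi_k\rho_{k+1,n}.
\]

\emph{Step 3: the biases of the heavy cells add up.} We claim that
\begin{equation}\label{add}
E\big[\max_ue_n(u)\mid\K\big]\ge\max\Big\{\rho_{0,n},\ \frac\vartheta{16\sqrt K}\sum_{\Ce\text{ heavy}}W(\Ce)\Big\}.
\end{equation}
All expectations in this step are conditional on $\K$. Put $\bar e_k(u)=Ee_k(u)$, $y_k=\min_u\bar e_k(u)$ and $v_k=E\max_ue_k(u)\ge y_k$. By \eqref{e} and \eqref{signs},
\begin{equation}\label{mean}
\bar e_{k+1}(u)=(1-\alpha_k(u))\bar e_k(u)+\gamma\alpha_k(u)(1-\chi_k)v_k .
\end{equation}
By induction, $y_{k+1}\ge(1-\delta_k)y_k\ge0$ whenever $y_0\ge0$. This proves $v_n\ge\rho_{0,n}$.

For the other bound, list the heavy cells in order. Select either the odd-numbered or the even-numbered ones, so as to keep at least half of their total weight $W$. Replace $e_0$ by $0$, and set $\omega_k=0$ outside the selected cells. By monotonicity and Jensen's inequality, this does not increase $v_n$. We keep the same notation for the modified recursion, which still obeys \eqref{mean}.

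Let $\Ce=[i,j)$ be a selected cell. Let $i'$ be the start of the next selected cell, or $n$ if there is none. Bound the maximum in \eqref{e} below by $e_k(u)$. For $j\le k\le i'$, this gives
\[
e_k(u)\ge\rho^u_{i,k}e_i(u)+G_k(u),\qquad
G_k(u)=\gamma\vartheta u\sum_{l\in\Ce}\alpha_l(u)\chi_l\,\rho^u_{l+1,k}\,\mathsf r_{B(l)},
\]
where $\rho^u\ge\rho$ is the product defining $\rho$, restricted to times with action $u$. The vector $e_i$ is independent of the signs in $\Ce$, and $G_k$ is centered. Jensen's inequality therefore yields
\[
v_k\ge\rho_{i,k}y_i+\tfrac12E|G_k(+1)-G_k(-1)| .
\]
The difference on the right is a sum of at most $K$ independent signs with nonnegative coefficients $c_B$. By Khintchine's inequality, $E|\sum c_B\mathsf r_B|\ge(\sum c_B^2/3)^{1/2}\ge\sum c_B/\sqrt{3K}$. As $\gamma/(2\sqrt3)\ge1/4$,
\begin{equation}\label{gain}
v_k\ge\rho_{i,k}y_i+\rho_{j,k}G,\qquad G\coloneqq\frac\vartheta{4\sqrt K}\sum_{l\in\Ce}a(l)\chi_l\rho_{l+1,j}.
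\end{equation}

We next show that this gain in the maximum passes to both actions. For $j\le k\le i'$,
\begin{equation}\label{catch}
\bar e_k(u)\ge\rho_{i,k}y_i+\rho_{j,k}G\,\phi_k(u),\qquad
\phi_k(u)\coloneqq1-\prod_{j\le l<k}\big(1-\gamma\alpha_l(u)(1-\chi_l)\big).
\end{equation}
This is true at $k=j$. If $Z_k\ne(0,u)$, passing from $k$ to $k+1$ leaves the left side unchanged and does not increase the right side. If $Z_k=(0,u)$, put $x=\gamma a(k)(1-\chi_k)$, so that $1-\delta_k=1-a(k)+x$. The induction step then follows from \eqref{mean}, \eqref{gain} and
\[
(1-a(k))\phi_k+x=(1-\delta_k)\phi_k+x(1-\phi_k)\ge(1-\delta_k)\phi_{k+1}.
\]

If $\Ce$ is not the last selected cell, then $[j,i')$ contains a heavy cell, so $\phi_{i'}(u)\ge1-e^{-\gamma}\ge1/2$ for both $u$. By \eqref{catch},
\[
\rho_{i',n}y_{i'}\ge\rho_{i,n}y_i+\frac\vartheta{8\sqrt K}W(\Ce).
\]
For the last selected cell, \eqref{gain} gives the same inequality with $v_n$ on the left. Summing over the selected cells proves \eqref{add}.

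\emph{Step 4: the total weight is bounded below.} Let $F_k^{\rm in}$ and $F_k^{\rm out}$ be the means of $\rho_{k,n}$ given $S_k=0$ and given $S_k\ne0$. Both equal $1$ at $k=n$. Since $p'\le1-p$, backward induction gives
\[
F_k^{\rm in}\le(1-p)F_{k+1}^{\rm in}+pF_{k+1}^{\rm out}\le p'F_{k+1}^{\rm in}+(1-p')F_{k+1}^{\rm out}=F_k^{\rm out}.
\]
Consequently
\[
E[pI\{S_k=0\}\rho_{k+1,n}]\le pP(S_k=0)F^{\rm out}_{k+1}=E[\chi_k\rho_{k+1,n}].
\]
Take expectations in the telescoping identity $1=\rho_{0,n}+\sum_{k<n}\delta_k\rho_{k+1,n}$, and use $\delta_k\le a(k)(pI\{S_k=0\}+\chi_k)$. We obtain
\begin{equation}\label{total}
E\Big[\rho_{0,n}+\sum_{\Ce}W(\Ce)\Big]\ge\frac12 .
\end{equation}

It remains to remove the light cells. Let $\iota_k(u)$ indicate that the sum of $\alpha_l(u)(1-\chi_l)$, over times $l<k$ in the cell of $k$, is less than $1$. It is determined before $U_k$ and $S_{k+1}$ are drawn. On a light cell, $\iota_k(u)\equiv1$ for some $u$. On any cell, $\sum_k\alpha_k(u)(1-\chi_k)\iota_k(u)\le2$. Hence, by \eqref{cells},
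\begin{align*}
E\sum_{\Ce\text{ light}}W(\Ce)&\le\sum_uE\sum_{k<n}a(k)\chi_k\iota_k(u)\\
&=\frac{2p}{1-p}\sum_uE\sum_{k<n}\alpha_k(u)(1-\chi_k)\iota_k(u)\le\frac{8p}{1-p}\cdot\frac H{64}\le\frac14 .
\end{align*}

\emph{Step 5: conclusion.} The last bound, \eqref{add} and \eqref{total} give $E\max_ue_n(u)\ge\vartheta/(128\sqrt K)$. Therefore
\[
E\|Q_n-Q^*\|\ge\frac{H\vartheta}{512\sqrt K}.
\]
In A, the condition $n\ge H^2/\mu$ gives $K\le C\mu n/H^2$, and the bound is at least $c\sqrt{H^4/(\mu n)}$. In B, the inequality $\ell\le2n/H$ gives $K\le130n/(\ell H)$, and the bound is at least $c\sqrt{H^5\ell\varepsilon_\ell^2/n}$. Choose the environment with the larger bound. This choice does not depend on the stepsizes.
\end{proof}

\subsection{What the agent state should achieve}

We now read off the rate \eqref{rate} for some profiles. Throughout, $\varepsilon>0$ and logarithmic factors are ignored.

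\begin{itemize}
\item \textbf{Short memory.} Let $\Lambda\equiv\Lambda_\infty\ge1$. Then $\Gamma(m)\le\min\{\varepsilon,1/H\}\Lambda_\infty/\mu$, with equality up to a factor of $2$ for large $m$. So for large $n$ the worst-case error is
\[
\sqrt{\frac{H^4}{\mu n}\Big(1+\Lambda_\infty\min\{1,\varepsilon H\}\Big)} .
\]
For example, suppose that $\varphi(k)\le2^{1-k/\tau}$ in Remark \ref{rem:mix}, with $\tau\ge1$. Then $\Lambda\le C\varepsilon\tau\log(2/\varepsilon)$. The mixing time $\tau$ enters the error bound with weight $\varepsilon^2H$ when $\varepsilon\le1-\gamma$, and with weight $\varepsilon$ otherwise.

\item \textbf{Long memory.} Let $\Lambda(\ell)=A\ell^\varrho$, with $A\ge1$ and $0\le\varrho<1$. If $\varrho\le1/2$, then $\Gamma$ is bounded and the rate is $n^{-1/2}$. If $\varrho>1/2$, the worst-case error for large $n$ is $AH^{3-\varrho}/(\mu n^{1-\varrho})$.

\item \textbf{Unrestricted memory.} Let $\Lambda(\ell)=1+\varepsilon\ell$. Then the worst-case error stays at the level $\min\{H,\varepsilon H^2\}$, however large $n$ is.
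\end{itemize}

The criterion proposed in \cite{CSBD} is to choose the agent state so that $\varepsilon$ is small. By \cite[Theorem 3]{CSBD}, this controls the distance from $Q^*$ to the Q-values based on the full history. Our results identify what controls the speed at which $Q^*$ is learned. The Markov rate is retained at time $n$, in the worst case, exactly when
\[
\varepsilon_\ell\lesssim(H\mu\ell)^{-1/2}\qquad\text{for all }\ell\le\lceil n/H\rceil .
\]
Thus large forecast errors that cancel quickly do not slow learning, whereas small ones that persist can dominate the error.

\section{Future Directions}

\subsection{The burn-in period}
Corollary \ref{cor:tuned} needs about $Ht$ samples before it applies. This costs nothing on the class $\mathfrak M$, but may not be optimal when $t$ is much larger than $H/\mu$. For Markov decision processes and $Q_0=0$, Peng \cite{Peng} obtains a burn-in of the order of a hitting time, without the factor $H$. We do not recover that refinement, whose proof uses the Markov property of the reversed chain.

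\subsection{Other initializations and algorithms}
Theorem \ref{thm:lower} concerns the iteration \eqref{Qlearn} with deterministic stepsizes, and it uses the initialization $Q_0\equiv H$. It is not a lower bound for all estimators. In the Markov case, model-based methods save a factor $H$ in sample size \cite{Azar}. It would be useful to know the best rate attainable by any estimator under \eqref{M1} and \eqref{M2}, and to close the logarithmic gap in \eqref{minimax}.

\appendix
\section{A Bound on the Noise}

We treat short and long time scales separately. On short scales we use a perturbed test function, in the spirit of \cite{KushnerYin}. On long scales we use a dyadic martingale decomposition, as in the work of Peligrad, Utev and Wu \cite{PUW} on the condition of Maxwell and Woodroofe \cite{MW}. Combining the two gives a bound that is sensitive to rare visits and rare transitions. Throughout, $m\ge1$ is an integer, $L\ge1$ and $J=2+\log_2(mH)$.

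\begin{lemma}\label{lem:general}
Let $\I$ be an interval of length at most $m$. For $k\in\I$, let $\xi_k$ be $\F_{k+1}$-measurable with $|\xi_k|\le1$. Suppose that for every subinterval $B\subset\I$,
\[
Y_B\coloneqq E\Big[\sum_{k\in B}\xi_k\Bigm|\F_{\min B}\Big]\quad\text{satisfies}\quad|Y_B|\le\Lambda(|B|).
\]
Let $1\le\ell\le m$, and suppose that $\Lambda(k)\le D\sqrt k$ for $\ell\le k\le m$. Then for each $s>0$, with probability at least $1-Je^{-L}$,
\[
\sum_{k\in\I}\xi_k\le s\sum_{k\in\I}|\xi_k|+\frac{4(1+\Lambda(\ell))L}s+2JD\sqrt{mL}.
\]
\end{lemma}

\begin{proof}
The case $s\ge1$ is trivial. For $s\le1/2$ we prove the bound with $2$ in place of $4$; its instance $s=1/2$ then covers $1/2<s<1$. For $j\ge0$, cut $\I$ from the left into blocks of length $2^j\ell$, the last possibly shorter. Let $A_j$ be the sum of $Y_B$ over these level-$j$ blocks.

\emph{Short scales.} Put $\lambda=s/(2+2\Lambda(\ell))$, so that $\lambda(1+\Lambda(\ell))\le1/4$. For $|x|\le1$ and $|h|\le\Lambda(\ell)$,
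\begin{equation}\label{pointwise}
e^{\lambda x-\lambda s|x|}(1+\lambda h)\le1+\lambda(x+h).
\end{equation}
Indeed, $y=\lambda x/(1+\lambda h)$ satisfies $|y|\le\frac43\lambda|x|\le\frac13$ and $y=\lambda x-\lambda hy$. Hence
\[
\log(1+y)\ge y-y^2\ge\lambda x-2\lambda^2(1+\Lambda(\ell))|x|=\lambda x-\lambda s|x| .
\]
For a level-$0$ block $B=[i,i')$, let $h_k=E[\sum_{l=k}^{i'-1}\xi_l\mid\F_k]$. Then $|h_k|\le\Lambda(\ell)$, $h_{i'}=0$, $h_i=Y_B$ and $h_k=E[\xi_k+h_{k+1}\mid\F_k]$. Backward induction using \eqref{pointwise} gives
\[
E\Big[\exp\Big(\lambda\sum_{k\in B}(\xi_k-s|\xi_k|)\Big)\Bigm|\F_i\Big]\le1+\lambda Y_B\le e^{\lambda Y_B}.
\]
Iterate over the blocks and apply Markov's inequality. With probability at least $1-e^{-L}$,
\begin{equation}\label{shortscale}
\sum_{k\in\I}\xi_k\le s\sum_{k\in\I}|\xi_k|+L/\lambda+A_0 .
\end{equation}

\emph{Long scales.} Let $j_1\le J-1$ be the least $j\ge0$ with $2^j\ell\ge|\I|$. Then $A_{j_1}=Y_\I\le\Lambda(m)\le D\sqrt m$. For $j<j_1$,
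\[
A_j-A_{j+1}=\sum_B\big(Y_{B'}-E[Y_{B'}\mid\F_{\min B}]\big),
\]
where $B$ runs over the level-$(j+1)$ blocks consisting of two level-$j$ blocks, and $B'$ is the second of the two. This is a sum of at most $m/(2^j\ell)$ martingale differences. Each lies conditionally in an interval of length $2\Lambda(2^j\ell)\le2D\sqrt{2^j\ell}$. By the Azuma--Hoeffding inequality, $A_j-A_{j+1}\le D\sqrt{2mL}$ with probability at least $1-e^{-L}$. Summing over $j$ and substituting in \eqref{shortscale} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:noise}
Define $\beta$ by \eqref{beta}, and suppose that $\beta\le1/H$. Fix $z\in\ZA$, $g:\OA\to[0,H]$ and an interval $\I$ of length at most $m$. Then \eqref{short} holds with probability at least $1-2J^2e^{-L}$.
\end{lemma}

\begin{proof}
All sums over $k$ run over $\I$. Write $N=N_\I^z$, $\sigma^2=\sigma_z^2(g)$ and $\Gamma=\Gamma(m)$. Put $\kappa=1+2H\mu\Gamma$, $D=\mu\sqrt\Gamma$ and $R=\beta H\mu m$. The definition of $\beta$ gives
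\begin{equation}\label{budget}
\frac{\kappa L}\beta\le\frac R{512J^2},\qquad JHD\sqrt{mL}\le\frac R{32}.
\end{equation}

We first choose the dividing scale. Let $\bar\varepsilon=\min\{\varepsilon,1/H\}$, and let $\ell_0$ be the largest integer in $[1,m]$ with $\Lambda(\ell_0)\ge\bar\varepsilon\mu\ell_0$. It exists because $\Lambda(1)\ge\varepsilon$, and it satisfies $\Gamma\ge\ell_0\bar\varepsilon^2$.

If $\ell_0=m$, then $32\bar\varepsilon\le\beta\le1/H$, so $\varepsilon=\bar\varepsilon\le\beta/32$. If $\ell_0<m$, then $\varepsilon>0$, and we put $\ell=\ell_0+1\le2\ell_0$. For $\ell\le k\le m$ we have $\varepsilon_k=\Lambda(k)/(\mu k)$. Also $\bar\varepsilon\Lambda(\ell)\le\bar\varepsilon^2\mu\ell\le2\mu\Gamma$. Thus, when $\ell_0<m$,
\begin{equation}\label{scale}
\Lambda(k)\le D\sqrt k\quad(\ell\le k\le m),\qquad H\bar\varepsilon(1+\Lambda(\ell))\le\kappa .
\end{equation}

\emph{Case 1: $\varepsilon\le1/H$.} Let $\zeta_k=E[X_k^z(g)\mid\F_k]$ and $M_k=X_k^z(g)-\zeta_k$. Then $|M_k|\le H$. Applying \eqref{M1} to $g$ and to $(g-p_zg)^2$ gives
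\[
|\zeta_k|\le\varepsilon HI\{Z_k=z\},\qquad E[M_k^2\mid\F_k]\le(\sigma^2+\varepsilon H^2)I\{Z_k=z\}.
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $E[e^{\beta M_k/2}\mid\F_k]\le\exp(\beta^2E[M_k^2\mid\F_k]/4)$. So, with probability at least $1-e^{-L}$,
\[
\sum_kM_k\le\frac\beta2(\sigma^2+H)N+\frac{2L}\beta .
\]
If $\ell_0=m$, then $\sum_k\zeta_k\le\beta HN/32$ almost surely. Otherwise apply Lemma \ref{lem:general} to $\xi_k=\zeta_k/H$ with $s=\beta/(2\varepsilon)$. By \eqref{scale}, with probability at least $1-Je^{-L}$,
\[
\sum_k\zeta_k\le\frac\beta2HN+\frac{8\kappa L}\beta+2JHD\sqrt{mL}.
\]
Adding the two bounds and using \eqref{budget} gives \eqref{short}.

\emph{Case 2: $\varepsilon>1/H$.} Here $\ell_0<m$, and \eqref{scale} gives $1+\Lambda(\ell)\le\kappa$. Let $\tilde g=g-p_zg$, $j_*=\lceil\log_2H\rceil$ and $B_j=2^{-j}H$. Split the positive and negative parts of $\tilde g$ over the sets $\{B_j/2<|\tilde g|\le B_j\}$, for $0\le j<j_*$, and $\{|\tilde g|\le B_{j_*}\}$. This writes $\tilde g$ as a signed sum of at most $2J$ functions $h$, each with values in $[0,B_h]$, where $B_h$ is the corresponding $B_j$. We have $B_hh\le2h^2$ for $j<j_*$, and $B_{j_*}\le1$. Hence
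\begin{equation}\label{pieces}
\sum_hB_h\,p_zh\le2\sigma^2+1,\qquad\sum_hB_h\le4H .
\end{equation}

For each piece, let $\Sigma_h=\pm\sum_kX_k^z(h)$, with the sign that $h$ carries in $\tilde g$. Since $h\ge0$,
\[
\sum_k|X_k^z(h)|\le|\Sigma_h|+2Np_zh .
\]
Apply Lemma \ref{lem:general} to $\xi_k=\pm X_k^z(h)/B_h$ with $s=\beta B_h/8\le1/2$. If $\Sigma_h\ge0$, the term $s|\Sigma_h|$ can be absorbed on the left. Thus, whatever the sign of $\Sigma_h$, with probability at least $1-Je^{-L}$,
\[
\Sigma_h\le\frac\beta2NB_h\,p_zh+\frac{64\kappa L}\beta+4JB_hD\sqrt{mL}.
\]
Sum over the pieces and use \eqref{pieces} and \eqref{budget}. With probability at least $1-2J^2e^{-L}$,
\[
\sum_kX_k^z(g)\le\beta\big(\sigma^2+\tfrac12\big)N+\frac R4+\frac R2,
\]
which implies \eqref{short}.
\end{proof}

\end{document}
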